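# Low thresholds in covariance matrix estimation for stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how low the threshold can be in the thresholded sample autocovariance matrix of a stationary Gaussian process. Suppose the threshold tends to zero and tests each lag at significance level $q_T$. Then the estimate is consistent in operator norm if and only if $q_T\log T\to0$. The critical threshold is therefore of order $\sqrt{\log\log T/T}$, far below the customary $\sqrt{\log T/T}$. We obtain the first-order asymptotics of the error, which has a phase transition, and the exact level at which positive definiteness is lost. We also identify the best threshold for polynomially decaying autocovariances, and the minimax rate when $s$ autocovariances at unknown lags are nonzero. In the latter problem consistent estimation is possible exactly when $s=o(\sqrt{T/\log\log T})$. The main tool is a moment inequality for sums of arbitrary bounded functions of the sample autocovariances.

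## 1. Introduction

In 1946 Bartlett computed the variances of the sample autocovariances of a stationary time series. Correlograms are now routinely drawn with two horizontal lines, and the values between them are treated as zero. Let $(X_t)$ be stationary with mean zero and autocovariances $\gamma_k$, and put
$$\hat\gamma_k=\frac1T\sum_{t=1}^{T-|k|}X_tX_{t+|k|},\qquad \sigma^2=\sum_{k\in\mathbb Z}\gamma_k^2 .$$
By Bartlett's formula, $\sqrt T\hat\gamma_k$ has variance close to $\sigma^2$ when $1\ll k\ll T$. Lines at $\pm\sigma u/\sqrt T$ thus test each such lag at the nominal level $q=P(|N|\ge u)$, where $N$ is standard normal.

The same rule gives an estimate of the covariance matrix $\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T}$. Let $\eta_A(x)=x\mathbf 1_{|x|\ge A}$, and let $\hat\Gamma_{T,A}$ have diagonal entries $\hat\gamma_0$ and off-diagonal entries $\eta_A(\hat\gamma_{s-t})$. Xiao and Wu (2012) studied two choices of $A$. For $A=0$ they showed that the error in operator norm is of order $\log T$. For $A$ equal to a large multiple of $\sqrt{\log T/T}$ they proved consistency and gave a rate. Paparoditis and Politis (2012) used a thresholded correlogram to estimate the spectral density. For banding and tapering, see Wu and Pourahmadi (2009), McMurry and Politis (2010) and Cai, Ren and Zhou (2013).

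We ask where, between these two choices, consistency begins. To our knowledge this question has not been considered. The usual argument, as in Bickel and Levina (2008), takes the threshold above all of the noise and adds up the absolute errors in a row. With a lower threshold many spurious lags survive. One must then show that they cancel, although they all come from a single realization.

The closest results concern independent observations. Deshpande and Montanari (2016) analyzed sample covariance matrices thresholded at the noise level. Cheng and Singer (2013) and Fan and Montanari (2019) described the spectra of such matrices by separating the linear Hermite component of the thresholding function from the rest. We borrow this separation. Their proofs rely on independent copies of a vector, and the norm asymptotics require a smooth thresholding function. In the Gaussian sequence model, Collier, Comminges and Tsybakov (2017) showed that a lowered threshold is optimal for estimating the sum of the coordinates of a sparse vector.

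In this paper we show that $\hat\Gamma_{T,A}$, with $A\to0$, is consistent precisely when $q\log T\to0$. We also compute its error on both sides of this boundary. For standard white noise with $q\log T\to\tau$, the error converges to $\sqrt{8\tau}$ if $\tau\le1/8$ and to $4\tau+1/2$ if $\tau\ge1/8$. The estimate stops being positive definite at $\tau=1/8$. **We assume throughout that $(X_t)$ is Gaussian**, which is more restrictive than the framework of Xiao and Wu (2012).

Section 2 gives the exact error, and Section 3 identifies the best threshold. Section 4 treats sparse autocovariances. Section 5 proves the moment inequality, which may be useful for other statistics of the correlogram. Section 6 contains a Gaussian approximation, and Section 7 concludes.

We use the following notation. Put $\ell=\log T$ and $F(\theta)=\sum_k\gamma_ke^{ik\theta}$, and let $\underline F$ and $\bar F$ be the minimum and maximum of $F$. The periodogram is $I_T(\theta)=\sum_{|k|<T}\hat\gamma_ke^{ik\theta}$. We write $\lambda(\cdot)$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm. The relation $a_T\preceq b_T$ means that $|a_T|\le\ell^Cb_T$ for some constant $C$ and all large $T$, uniformly in lags and frequencies. A quantity is *negligible* if it is $O(T^{-c})$ for every $c$. Finally, $X=(X_1,\dots,X_T)^\top=\Sigma_T^{1/2}Y$ with $Y$ standard normal, and
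$$Z_k=\sqrt T(\hat\gamma_k-E\hat\gamma_k),\qquad v_k=\operatorname{Var}Z_k,\qquad \zeta_k=Z_k/\sqrt{v_k}.$$

## 2. Exact error of thresholded estimates

For a continuous even function $h$ with Fourier coefficients $h_k$, let $\mathcal T(h)=(h_{s-t})_{1\le s,t\le T}$. With $e_\theta=T^{-1/2}(e^{it\theta})_{t\le T}$, we have [Grenander and Szegő (1958)]
$$\min h\le\lambda_{\min}(\mathcal T(h))\le e_\theta^*\mathcal T(h)e_\theta=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)h_ke^{ik\theta}\le\lambda_{\max}(\mathcal T(h))\le\max h. \tag{1}$$
Our dependence condition is
$$\gamma_0>0\quad\text{and}\quad\sum_{k\ge m}|\gamma_k|=O(m^{-\alpha})\quad\text{for some }\alpha>0. \tag{2}$$
Let $\beta=1/(2+2\alpha)$ and $r_T=(\ell/T)^{\alpha\beta}$, and note that $\alpha\beta=1/2-\beta$. The sequence $r_T$ is the rate in Theorem 5 of Xiao and Wu (2012). For a nonrandom threshold $A=A_T$ write
$$A=\sigma u/\sqrt T,\qquad q=P(|N|\ge u),\qquad\tau=q\log T.$$
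Put $\tau_*=\sigma^2/(8\bar F^2)$ and
$$\Lambda(\tau)=\max_{x,y\ge0,\;x+y\le\tau}\{4\bar Fx+\sigma\sqrt{8y}\}=\begin{cases}\sigma\sqrt{8\tau},&\tau\le\tau_*,\\ 4\bar F\tau+\sigma^2/(2\bar F),&\tau\ge\tau_*.\end{cases}$$

**Theorem 1.** *Assume (2), $u\to\infty$ and $u=O(\sqrt{\log T})$. Then*
$$\lambda_{\max}(\hat\Gamma_{T,A}-\Sigma_T)=(1+o_P(1))\Lambda(\tau)+O_P(r_T),\tag{3}$$
$$\lambda_{\min}(\hat\Gamma_{T,A}-\Sigma_T)=-(1+o_P(1))\sigma\sqrt{8\tau}+O_P(r_T),\tag{4}$$
$$\lambda_{\min}(\hat\Gamma_{T,A})=\underline F-(1+o_P(1))\sigma\sqrt{8\tau}+o_P(1).\tag{5}$$
*In particular, (3) also holds for the operator norm.*

**Corollary 2.** *Assume (2), and let $A_T\ge0$ tend to zero.*

*(i) $\lambda(\hat\Gamma_{T,A}-\Sigma_T)\to0$ in probability if and only if $\tau\to0$, that is, if and only if*
$$TA_T^2/\sigma^2-2\log\log T+\log\log\log T\to\infty.$$

*(ii) If $\limsup\tau<\underline F^2/(8\sigma^2)$, then $\hat\Gamma_{T,A}$ is positive definite with probability tending to one. If $u\to\infty$ and $\liminf\tau>\underline F^2/(8\sigma^2)$, this probability tends to zero.*

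The two branches of $\Lambda$ have different causes. Below $\tau_*$, the surviving lags act like a trigonometric polynomial with random signs, as in Salem and Zygmund (1954). Above $\tau_*$, the high peaks of the periodogram bias these signs enough to determine where the maximum occurs. This bias is one-sided, so (4) has no transition.

To prepare the proof, let $b_k$ denote either the sequence $1$ or the sequence $1-|k|/T$. By (1), the extreme eigenvalues of $\hat\Gamma_{T,A}-\Sigma_T$ lie between the corresponding extreme values of the two versions of
$$G(\theta)=\hat\gamma_0-\gamma_0+2\sum_{k=1}^{T-1}b_k\{\eta_A(\hat\gamma_k)-\gamma_k\}\cos k\theta .$$
Everything below holds for both versions. Put $u_k=u(1-|k|/T)^{-1/2}$ and $w_k=E[N^2\mathbf 1_{|N|\ge u_k}]$, and define
$$W(\theta)=\sum_{|k|<T}b_kw_ke^{ik\theta},\qquad L(\theta)=\sum_{|k|<T}b_kw_k\hat\gamma_ke^{ik\theta}.$$

**Lemma 3.** *Under the conditions of Theorem 1, $w_0\sim u^2q$ and $\sum_k|k|w_k/T=o(qT)$. For large $T$,*
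$$0\le W(\theta)\le W(0)\sim4qT,\qquad W(\theta)\le w_0/|\sin(\theta/2)|.$$

*Proof.* We have $w_k=w(|k|/T)$, where $w(x)=E[N^2\mathbf 1_{(1-x)N^2\ge u^2}]$ is nonincreasing. Normal tail estimates give $w(0)\sim u^2q$ and
$$\int_0^1w(x)\,dx=E(N^2-u^2)_+\sim2q,\qquad\int_0^1xw(x)\,dx\le\frac{E(N^2-u^2)_+^2}{2u^2}=o(q).$$
With $a=u/\sqrt{1-x}$ and $\varphi$ the normal density, $-w'(x)=a^5\varphi(a)/u^2$. Hence $w(x)$ and $(1-x)_+w(x)$ are convex on $[0,\infty)$ once $u\ge\sqrt5$. Pólya's criterion gives $W\ge0$. The last bound follows by summation by parts. ∎

We can write $L(\theta)=Y^\top\Pi_\theta Y$, where
$$\Pi_\theta=(2T)^{-1}\Sigma_T^{1/2}\,\mathcal T\big(W(\cdot-\theta)+W(\cdot+\theta)\big)\,\Sigma_T^{1/2}\tag{6}$$
is nonnegative definite. Also $2\pi L$ is the convolution of $W$ and $I_T$. Therefore
$$0\le L(\theta)\le w_0\max I_T,\qquad EL(\theta)=\operatorname{tr}\Pi_\theta\le Cu^2q=o(\sqrt q).\tag{7}$$
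The next lemma, proved in Section 6, says that the remaining noise behaves like a Gaussian process independent of $L$.

**Lemma 4.** *Assume the conditions of Theorem 1. For integers $B\asymp(T/\ell)^\beta$, put*
$$\Delta=2\sum_{k=1}^B|\eta_A(\hat\gamma_k)-\gamma_k|+2\sum_{k>B}|\gamma_k|.$$
*There is a centered random cosine polynomial $H$ of degree less than $T$ with the following properties.*

*(i) $\max|G-L-H|\le\Delta+o_P(r_T+\sqrt q)$, and $E\max|H|\preceq\sqrt q+T^{-1/2}$.*

*(ii) Uniformly in $\theta$ and $\omega$,*
$$\operatorname{Cov}(H(\theta),H(\omega))=\sigma^2T^{-1}\{W(\theta-\omega)+W(\theta+\omega)\}+o(q).$$

*(iii) Suppose $q\ge T^{\beta-1}$. Let $\xi$ be a centered Gaussian process, independent of $X$, with the covariance of $H$. Fix a sign and a nonrandom set $\Theta$ of at most $T^2$ frequencies. Put $M_H=\max_\Theta\pm(L+H)$ and $M_\xi=\max_\Theta\pm(L+\xi)$. Then for every $c>0$ and every real sequence $x_T$,*
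$$P(M_H>x_T+c\sqrt\tau)\le P(M_\xi>x_T)+o(1),$$
*and the same holds with $H$ and $\xi$ interchanged.*

*Proof of Theorem 1.* By Lemma 7(a) below,
$$E|\hat\gamma_k-\gamma_k|\le CT^{-1/2}\qquad(0\le k\le\sqrt T).\tag{8}$$
Since $|\eta_A(x)-x|\le A$, we get $E\Delta=O(BA+B^{-\alpha})=O(r_T)$. It thus suffices to study $L+H$.

If $q<T^{\beta-1}$, then (7), Lemma 4(i) and Lemma 7(b) give $\max|L+H|=o_P(r_T)$. In that case $\Lambda(\tau)=o(r_T)$ and $\lambda_{\min}(\Sigma_T)\to\underline F$, so the theorem holds. Assume now that $q\ge T^{\beta-1}$. The same estimates give $E\max|L+H|\preceq\sqrt q$.

*Bounds over all frequencies.* Take an equally spaced grid of $n=\lceil Te^{\sqrt\ell}\rceil$ points in $[0,\pi]$. By Bernstein's inequality for the derivative of a trigonometric polynomial, restricting to the grid changes the extremes of $L+H$ by $o_P(\sqrt q)$. On the grid, Lemma 4(iii) allows us to replace $H$ by $\xi$.

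Call $\theta$ regular if it is at distance at least $\ell^2/T$ from $\{0,\pi\}$. For regular $\theta$, Lemma 3 gives $W(\omega-\theta)+W(\omega+\theta)\le(4+o(1))qT$ for all $\omega$. Hence
$$\lambda(\Pi_\theta)\le(2+o(1))\bar Fq,\qquad\operatorname{Var}\xi(\theta)=(4+o(1))\sigma^2q.$$
As a function of $Y$, $\sqrt{L(\theta)}$ is Lipschitz with constant $\lambda(\Pi_\theta)^{1/2}$. By Gaussian concentration and independence, $L(\theta)+\xi(\theta)$ is stochastically dominated by
$$\Big\{\sqrt{Cu^2q}+\sqrt{(4+o(1))\bar Fq\,\mathcal E_1}\Big\}^2+\sigma\sqrt{(8+o(1))q\,\mathcal E_2},$$
where $\mathcal E_1,\mathcal E_2$ are independent standard exponential variables. This is at most $(1+o(1))\Lambda(\tau)$ unless $\mathcal E_1+\mathcal E_2>\ell+2\sqrt\ell$, an event of probability $o(1/n)$.

There are $O(\ell^2e^{\sqrt\ell})$ irregular grid points. For them the domination holds with $2q$ in place of $q$. The cutoff $\mathcal E_1+\mathcal E_2\le2\sqrt\ell$ suffices for a union bound over these points, and it yields $o(\Lambda(\tau))$. The same union bounds apply to $-\xi$, and $L\ge0$. Consequently
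$$\max(L+H)\le(1+o_P(1))\Lambda(\tau),\qquad\min(L+H)\ge-(1+o_P(1))\sigma\sqrt{8\tau}.$$

*The bound on the minimum is attained.* Fix an interval of length $1/\ell$ in $[0,\pi]$. Let $\Theta$ consist of the regular frequencies $2\pi j/T$ in it for which $\lceil\ell^2\rceil$ divides $j$. Then $\log\#\Theta\sim\ell$. By Lemmas 3 and 4(ii), the correlations of $\xi$ between distinct points of $\Theta$ tend to zero uniformly. Slepian's comparison with an equicorrelated vector gives
$$\min_\Theta\xi\le-(1+o_P(1))\sigma\sqrt{8\tau}.$$
The minimizer is independent of $L$, so by (7) the value of $L$ there is $o_P(\sqrt q)$. With Lemma 4(iii), this proves (4).

Now let the interval contain a minimizer of $F$. Since $e_\theta^*\Sigma_Te_\theta\to F(\theta)$ uniformly, (1) gives the upper bound in (5). The lower bound follows from (4).

*The bound on the maximum is attained.* Let the interval contain a maximizer of $F$. Write $\mathcal T(W)\mathbf 1=W(0)(a_t)_{t\le T}$. By Lemma 3, $0\le a_t\le1$ and $T^{-1}\sum a_t\to1$. With $z=(X_te^{it\theta})_{t\le T}$, the Cauchy–Schwarz inequality gives
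$$L(\theta)=\frac{z^*\mathcal T(W)z}T\ge\frac{|\mathbf 1^\top\mathcal T(W)z|^2}{T\,\mathbf 1^\top\mathcal T(W)\mathbf 1}\ge q'R(\theta)^2\ge2q'yR(\theta)-q'y^2 .$$
Here $q'=W(0)/T\sim4q$, the real number $y$ is arbitrary, and $R(\theta)=T^{-1/2}\sum_ta_tX_t\cos t\theta$.

Uniformly on $\Theta$,
$$\operatorname{Cov}(R(\theta),R(\omega))=\tfrac12\bar F\mathbf 1_{\theta=\omega}+o(1).$$
Indeed, replacing $a_t$ by $1$ changes $R$ by $o(1)$ in $L^2$. The vectors $(\cos t\omega)_{t\le T}$ are orthogonal, and $\Sigma_T$ multiplies each by $F(\omega)$ up to an error of norm $o(\sqrt T)$.

The Gaussian variables $\xi(\theta)+2q'yR(\theta)$ therefore have correlations $o(1)$ and variances asymptotic to $4\sigma^2q+32\bar Fq^2y^2$. Choose $y^2=\bar F(\tau-\tau_*)_+/q$. Slepian's comparison now gives
$$\max_\Theta(L+\xi)\ge(1+o_P(1))\sqrt{8\sigma^2\tau+64\bar F^2\tau(\tau-\tau_*)_+}-(4+o(1))\bar F(\tau-\tau_*)_+ .$$
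The right side equals $(1+o_P(1))\Lambda(\tau)$. Lemma 4(iii) completes the proof of (3). ∎

The proof also yields the more explicit bound
$$\lambda(\hat\Gamma_{T,A}-\Sigma_T)\le(1+o_P(1))\Lambda(\tau)+\Delta+o_P(r_T).\tag{9}$$

*Proof of Corollary 2.* By passing to subsequences, we need only consider the two cases outside Theorem 1.

First let $u/\sqrt\ell\to\infty$, so that $\tau\to0$. Observe that
$$|\hat\gamma_k-E\hat\gamma_k|\le A/2\quad\text{implies}\quad|\eta_A(\hat\gamma_k)|\le2|\gamma_k|.\tag{10}$$
By Lemma 7(a), the premise holds for all $k$ with probability tending to one. Each fixed lag is estimated consistently and $\sum|\gamma_k|<\infty$, so the estimate is consistent.

Next let $u\le u_0$ for a constant $u_0>0$. The operator norm dominates the norm of the first column. Hence, for every $A_0>0$,
$$\inf_{A\le A_0}\lambda(\hat\Gamma_{T,A}-\Sigma_T)^2\ge\tfrac14A_0^2\,\#\{1\le k<T:|\hat\gamma_k|\ge A_0,\ |\gamma_k|\le A_0/2\}.\tag{11}$$
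Take $A_0=\sigma u_0/\sqrt T$. Only $O(\sqrt T)$ lags have $|\gamma_k|>A_0/2$. By Lemma 7(c) and Theorem 9, with probability tending to one at least $cT$ lags in $[T/4,T/2]$ have $|Z_k|\ge2\sigma u_0$, for some $c>0$. The error thus stays away from zero, while $\tau\to\infty$.

This proves (i), whose second form follows from $q\sim2\varphi(u)/u$. Part (ii) follows from (5) and (i). ∎

**Remark 1.** Take white noise and $u^2=2\log\log T$. By Theorem 9, about $2qT/u^2=T/(\log T)^{1+o(1)}$ lags survive, and all of them are spurious. The absolute errors in the first row add up to $T^{1/2-o(1)}$. The estimate is nevertheless consistent.

## 3. The best threshold

Xiao and Wu (2012) asked whether their rate $r_T$ can be improved. In their simulations they used the threshold that minimizes the actual error, which depends on both the data and $\Sigma_T$. We find the asymptotic value of this threshold and of its error.

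**Theorem 5.** *Suppose $\gamma_k\ge0$ for all $k$, and $\gamma_k\sim ck^{-1-\alpha}$ with $c,\alpha>0$. Put*
$$A^*=\sigma\sqrt{\frac{2\alpha}{1+\alpha}\cdot\frac{\log T}T},\qquad D(A)=\frac2\alpha\,c^{1/(1+\alpha)}A^{\alpha/(1+\alpha)}.$$
*Then $\min_{A\ge0}\lambda(\hat\Gamma_{T,A}-\Sigma_T)=(1+o_P(1))D(A^*)$. Any minimizer $\hat A$ satisfies $\hat A/A^*\to1$ in probability.*

*Proof.* Fix $a>0$. Put $A_0=aA^*$ and $B=\lfloor(c/A_0)^{1/(1+\alpha)}\rfloor$. Then $B\asymp(T/\ell)^\beta$ and $2\sum_{k>B}\gamma_k\sim D(A_0)\asymp r_T$. The theorem follows from the three assertions below by letting $a\to1$.

*If $a>1$, the error at $A_0$ is at most $(1+o_P(1))D(A_0)$.* Here $q\le T^{-a^2\alpha/(1+\alpha)}$, so $\Lambda(\tau)=o(r_T)$. Fix $\varepsilon>0$. Uniformly for $\varepsilon B\le k\le(1-\varepsilon)B$, (8) gives $P(|\hat\gamma_k|<A_0)\to0$. For these lags $E|\eta_{A_0}(\hat\gamma_k)-\gamma_k|=o(A_0)$, and for the other lags up to $B$ this expectation is $O(A_0)$. Hence $\Delta=D(A_0)+o_P(r_T)$, and (9) applies.

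*For every $a$, the error is at least $(1+o_P(1))D(A_0)$ simultaneously for all $A\ge A_0$.* For such $A$ we have $\eta_A(x)\le x\mathbf 1_{x\ge A_0}$. Test the error matrix on the normalized indicator of $\{1,\dots,m\}$, where $m=\lfloor B/\varepsilon\rfloor$. The error is at least
$$2\sum_{1\le k<m}(1-k/m)\gamma_k\mathbf 1_{\hat\gamma_k<A_0}-2\sum_{0\le k<m}|\hat\gamma_k-\gamma_k|.$$
By (8), the second sum is $o_P(r_T)$, and $P(\hat\gamma_k<A_0)\to1$ uniformly for $(1+\varepsilon)B\le k<m$. We obtain the lower bound
$$2cB^{-\alpha}\int_{1+\varepsilon}^{1/\varepsilon}(1-\varepsilon x)x^{-1-\alpha}dx-o_P(r_T).$$
The integral tends to $1/\alpha$ as $\varepsilon\to0$.

*If $a<1$, then $r_T^{-1}\inf_{A\le A_0}\lambda(\hat\Gamma_{T,A}-\Sigma_T)\to\infty$ in probability.* For $T/(2\ell)\le k\le T/\ell$ we have $v_k\to\sigma^2$ and $\sqrt T\gamma_k\to0$. By Theorem 9, the number of these lags with $|\hat\gamma_k|\ge A_0$ is $T^{1-a^2\alpha/(1+\alpha)+o_P(1)}$. Now apply (11). ∎

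**Remark 2.** Theorem 5 covers the Gaussian linear processes with positive coefficients proportional to $j^{-1-\alpha}$ that were simulated by Xiao and Wu (2012). Their rate $r_T$ therefore cannot be improved by any choice of threshold, even one that uses the true matrix.

## 4. Sparse covariance matrices

Low thresholds are useful when there are many nonzero autocovariances at unknown lags. Fix $M\ge2$. Let $\mathcal P_{T,s}$ be the class of centered stationary Gaussian processes with $M^{-1}\le F\le M$ that have at most $s$ nonzero autocovariances at positive lags, all at lags $k\le T/2$. The last restriction excludes lags for which few products $X_tX_{t+k}$ are observed. Kabanava and Rauhut (2017) studied Toeplitz matrices with a prescribed sparsity pattern. Bettache, Butucea and Sorba (2021) studied testing and support recovery. Put
$$d=\log\Big(e+\frac{T\log T}{s^2}\Big),\qquad\epsilon_{T,s}=s\sqrt{d/T}.$$

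**Theorem 6.** *For all large $T$ and $1\le s\le T/2$,*
$$\inf_{\tilde\Sigma}\sup_{\mathcal P_{T,s}}E\lambda(\tilde\Sigma-\Sigma_T)\asymp\min(\epsilon_{T,s},1),$$
*where the infimum is over all estimates and the constants depend only on $M$. Thus uniformly consistent estimation is possible if and only if $s=o(\sqrt{T/\log\log T})$.*

*When $\epsilon_{T,s}\le1$, the rate is attained by the Toeplitz matrix with diagonal $\hat\gamma_0$, entries $(1-k/T)^{-1}\eta_A(\hat\gamma_k)$ at lags $1\le k\le T/2$, and zeros elsewhere. Here $A=C_0\sqrt{d/T}$, with $C_0=C_0(M)$ sufficiently large.*

Removing all the noise gives the bound $s\sqrt{\log T/T}$, which requires $s=o(\sqrt{T/\log T})$. The factor $\log(1+T/s^2)$ appears in Collier, Comminges and Tsybakov (2017) for a single linear functional. The extra $\log T$ inside $d$ comes from the maximum over frequencies, and it produces the iterated logarithm.

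*Proof.* The zero matrix has risk at most $M$. The classes and $\epsilon_{T,s}$ increase with $s$, with $\epsilon_{T,s+1}\le2\epsilon_{T,s}$ and $\epsilon_{T,1}\to0$. We may therefore assume $\epsilon_{T,s}\le1$, so that $s\le\sqrt T$.

*Upper bound.* Lag zero and the lags with $\gamma_k\ne0$ contribute $O(sA)$ to the risk. For the other lags, $\sqrt T\eta_A(\hat\gamma_k)=g_k(\zeta_k)$ with $g_k$ odd, and $(2M^2)^{-1}\le v_k\le M^2$. Put $j=C_0^2/(4M^2)$. Both $Eg_k(N)^2$ and $P(|\hat\gamma_k|\ge A)$ are $O(e^{-jd})$, the latter by Lemma 7(a).

If $s\le T^{1/4}$, then $e^d\ge\sqrt T$. Adding absolute values, these lags contribute $O(\sqrt Te^{-jd/2})$, which is $O(T^{-1/2})$ for $j\ge4$.

If $s>T^{1/4}$, then (1) and (16) below bound their contribution by $\ell^{C_1}(e^{-jd/2}+T^{-1/2})$, with $C_1$ independent of $j$. Since $e^d\ge T\ell/s^2\ge\ell$, this is $O(s/\sqrt T)$ for $j\ge2C_1+1$.

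*Lower bound.* For each of the $T$ Fourier frequencies $\theta$, let $K_\theta=\{1\le k\le T/2:\cos k\theta\ge1/2\}$. Some arc of length $\pi/3$ contains $k\theta$ for at least $T/12$ integers $0\le k\le T/2$. Taking differences shows that $\#K_\theta\ge T/13$.

Let $a=c_0\sqrt{d/T}$, with $c_0\le1/4$ a small constant. For an $s$-element set $S\subset K_\theta$, put $V_S=(a\mathbf 1_{|t-t'|\in S})_{t,t'\le T}$. The process with covariance matrix $I+V_S$ belongs to $\mathcal P_{T,s}$. Moreover,
$$\lambda(V_S)\le1/2,\qquad e_\theta^*V_Se_\theta\ge sa/2,\qquad|V_S|^2\le2Tsa^2.\tag{12}$$

We have $\operatorname{tr}V_S^4\le Ta^4n(S)$, where $n(S)$ counts the solutions of $k_1+k_2+k_3+k_4=0$ in $S\cup(-S)$. Choose $S$ uniformly at random. At most $Cs^2$ solutions involve two or fewer distinct absolute values. If a solution involves $i\in\{3,4\}$ of them, one is determined by the others. The expected number of such solutions is at most $CT^{i-1}(s/T)^i\le Cs^2$. Hence $En(S)\le Cs^2$.

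Condition $S$ on $n(S)\le2Cs^2$, an event of probability at least $1/2$. Let $P_\theta$ be the resulting mixture of the laws $P_S=N(0,I+V_S)$, and let $P_0=N(0,I)$. A Gaussian integral and the power series of the logarithm give
$$\int\frac{dP_S\,dP_{S'}}{dP_0}=\det(I-V_SV_{S'})^{-1/2}\le\exp\{Ta^2\#(S\cap S')+|V_SV_{S'}|^2\}.$$
Here $|V_SV_{S'}|^2\le(\operatorname{tr}V_S^4\operatorname{tr}V_{S'}^4)^{1/2}\le Cc_0^4d\,\epsilon_{T,s}^2$.

Before conditioning, $\#(S\cap S')$ is hypergeometric. Its exponential moments are at most those of the corresponding binomial variable [Hoeffding (1963), Theorem 4]. Since $Ta^2\le d/2$ and $s^2e^{d/2}/T\le2s\sqrt{\ell/T}$, we obtain
$$\int\frac{(dP_\theta)^2}{dP_0}\le4\exp\Big\{Cc_0^4d\,\epsilon_{T,s}^2+Cs\sqrt{\ell/T}\Big\}\le\begin{cases}5,&s\le T^{1/4},\\T^{1/8},&s>T^{1/4},\end{cases}\tag{13}$$
for small $c_0$ and large $T$.

Suppose an estimate $\tilde\Sigma$ has maximal risk at most $sa/100$. Let $\mathcal B_\theta$ be the event that $\lambda(\tilde\Sigma-I-V_S)\le sa/8$ for some $s$-element set $S\subset K_\theta$. Then $P_\theta(\mathcal B_\theta)\ge1/2$. By the Cauchy–Schwarz inequality and (13), $P_0(\mathcal B_\theta)$ is at least $1/20$ in the first case and $T^{-1/8}/4$ in the second.

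On $\mathcal B_\theta$, (12) gives $\lambda(\tilde\Sigma-I)\ge3sa/8$. In the first case the risk at $P_0$ therefore exceeds $sa/100$, a contradiction.

In the second case, suppose $\mathcal B_\theta$ occurs, with the set $S$. If $\mathcal B_\omega$ also occurs, then $e_\omega^*V_Se_\omega\ge sa/4$. The vectors $e_\omega$ are orthonormal, so by (12) this holds for at most $32T/s$ frequencies. Thus
$$T^{7/8}/4\le\sum_\theta P_0(\mathcal B_\theta)\le32T/s\le32T^{3/4},$$
which is false for large $T$. ∎

## 5. Moment inequalities

Condition (2) is used in this section only in Lemma 7(c). We have $Z_k=Y^\top Q_kY-\operatorname{tr}Q_k$, where
$$Q_k=T^{-1/2}\Sigma_T^{1/2}\mathcal T(\cos k\theta)\Sigma_T^{1/2}.$$
Let $\gamma^{(j)}$ be the $j$-fold convolution of the sequence $(|\gamma_k|)$, and let $\varrho_h=\sum_j\gamma_j\gamma_{j+h}$.

**Lemma 7.** *(a) We have $v_0\le2\bar F^2$, and $\underline F^2(1-k/T)\le v_k\le\bar F^2(1-k/T)$ for $k\ge1$. For $y>0$,*
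$$P\big(|Z_k|>\sqrt{2v_ky}+2\bar Fy/\sqrt T\big)\le2e^{-y}.$$

*(b) $\|\max I_T\|_p\le Cp\bar F$ for $p\ge\max(\ell,2)$.*

*(c) Under (2), if $B\asymp(T/\ell)^\beta$ and $B<k\le l<T$, then*
$$\operatorname{Cov}(Z_k,Z_l)=(1-l/T)\varrho_{l-k}+O(r_T),\qquad|\operatorname{Cov}(Z_k,Z_l)|\le(1-l/T)\big(\gamma^{(2)}_{l-k}+\gamma^{(2)}_{l+k}\big).$$

*Proof.* For (a), use $v_k=2|Q_k|^2$, $\lambda(Q_k)\le\bar F/\sqrt T$ and the tail bound for Gaussian quadratic forms [Boucheron, Lugosi and Massart (2013), Example 2.12]. For (b), each $I_T(\theta)$ has $L^p$ norm at most $Cp\bar F$. By Bernstein's derivative inequality, $\max I_T$ is at most twice the maximum over a grid of $O(T)$ points.

For (c), Wick's formula gives
$$\operatorname{Cov}(Z_k,Z_l)=T^{-1}\sum_jn_j(\gamma_j\gamma_{j+k-l}+\gamma_{j+k}\gamma_{j-l}),\qquad(T-l-|j|)_+\le n_j\le T-l.$$
Both $\sum_j\min(1,|j|/T)|\gamma_j|$ and $\gamma^{(2)}_{k+l}$ are $O(r_T)$ by (2). ∎

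For a vector field $U$ on $\mathbb R^T$, put $\nabla^*U(y)=\langle y,U(y)\rangle-\operatorname{div}U(y)$. The next lemma is the inequality of Meyer (1984), with the dependence on $p$ made explicit.

**Lemma 8.** *If $U$ is locally Lipschitz and $U,\nabla U$ grow at most polynomially, then for $p\ge2$,*
$$\|\nabla^*U(Y)\|_p\le Cp^2\big(\||U(Y)|\|_p+\||\nabla U(Y)|\|_p\big),$$
*where $C$ is an absolute constant.*

*Proof.* Let $\mathcal A=\nabla^*\nabla$ and $p'=p/(p-1)$. Corollary 4 of Carbonaro and Dragičević (2013), applied to Gaussian measure, gives
$$\|\nabla(a+\mathcal A)^{-1/2}g\|_{p'}\le12p\|g\|_{p'}$$
for polynomials $g$, both for $a=1$ and, if $Eg=0$, for $a=0$. The bound extends to vector-valued $g$ with an absolute extra factor. To see this, apply it to $\langle g,Y'\rangle$ and integrate over an independent standard normal vector $Y'$.

For a centered polynomial $g$, put
$$V=\nabla\mathcal A^{-1}g=(1+\mathcal A)^{-1/2}\nabla\mathcal A^{-1/2}g.$$
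Since $(1+\mathcal A)^{-1/2}$ is a contraction, $V$ and $\nabla V$ have $L^{p'}$ norms at most $Cp^2\|g\|_{p'}$. As $\nabla g=(1+\mathcal A)V$,
$$E[g\,\nabla^*U]=E\langle V,U\rangle+E\langle\nabla V,\nabla U\rangle.$$
Since $E\nabla^*U=0$, the lemma follows by duality. ∎

The main result of this section says that, up to logarithms, functions of the sample autocovariances cancel as if they were independent. No smoothness is required.

**Theorem 9.** *Let $\mathcal K\subset\{1,\dots,T-1\}$ and $\nu=\bar F^2/\min_{\mathcal K}v_k$. Let $g_k$ be Borel functions with $|g_k|\le b$ and $\sum_{\mathcal K}Eg_k(N)^2\le V$. Then for $p\ge\max(\ell,2)$,*
$$\Big\|\sum_{k\in\mathcal K}\{g_k(\zeta_k)-Eg_k(N)\}\Big\|_p\le C\big(\nu p^3\sqrt V+\nu^2p^6b\big),$$
*where $C$ is an absolute constant.*

*Proof.* Let $R_k=Q_k/\sqrt{v_k}$, and let $J$ be the matrix with columns $\nabla\zeta_k=2R_kY$. For a vector $a$, put $s_a(\theta)=\sum a_kv_k^{-1/2}\cos k\theta$. Then $\sum a_kR_k=T^{-1/2}\Sigma_T^{1/2}\mathcal T(s_a)\Sigma_T^{1/2}$, so
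$$\Big|\sum a_kR_k\Big|^2\le\nu|a|^2,\qquad\lambda\Big(\sum a_kR_k\Big)\le\bar FT^{-1/2}\max|s_a|.\tag{14}$$
By Parseval's identity, $|Ja|^2\le4\bar F(2\pi)^{-1}\int s_a^2I_T\le2\nu\bar F^{-1}|a|^2\max I_T$. Lemma 7(b) gives
$$\|\lambda(J)^2\|_{2p}\le C\nu p.\tag{15}$$
The variable $d_k=2|R_kY|^2-1$ is a centered quadratic form whose matrix has Frobenius norm at most $C\sqrt{\nu/T}$. Hence $\|(\sum d_k^2)^{1/2}\|_{2p}\le Cp\sqrt\nu$.

By scaling, let $b=1$. Let $m\le2T$ be the supremum of the norm in the theorem over all admissible families $(g_k)$. Given such a family, let $\psi_k$ be the bounded solution of Stein's equation
$$x\psi_k(x)-\psi_k'(x)=g_k(x)-Eg_k(N).$$
It satisfies $|\psi_k|\le3$ and $|\psi_k'|\le4$ [Chen, Goldstein and Shao (2011), Lemma 2.4]. Integration by parts gives $E[\psi_k(N)^2+\psi_k'(N)^2]=\operatorname{Var}g_k(N)$.

The functions $h_k=(\psi_k^2+\psi_k'^2)/25$ take values in $[0,1]$ and satisfy $\sum Eh_k(N)\le V$. They therefore form an admissible family themselves. So $\Xi=\sum h_k(\zeta_k)$ obeys $\|\Xi\|_p\le V+m$.

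Put $U=\sum\psi_k(\zeta_k)R_kY$. Each $\zeta_k$ has a density, so almost surely
$$\sum\{g_k(\zeta_k)-Eg_k(N)\}=\nabla^*U+\sum\psi_k'(\zeta_k)d_k,$$
$$\nabla U=\sum\psi_k(\zeta_k)R_k+\tfrac12J\operatorname{diag}(\psi_k'(\zeta_k))J^\top.$$
By (14) and $\nu\ge1$, we have $|U|+|\nabla U|\le C(\sqrt\nu+\lambda(J)^2)\sqrt\Xi$. Also $|\sum\psi_k'(\zeta_k)d_k|\le5(\sum d_k^2)^{1/2}\sqrt\Xi$. Lemma 8, Hölder's inequality and (15) now yield
$$m\le C\nu p^3\sqrt{V+m}.$$
Solving for $m$ proves the theorem. ∎

We shall use the following consequence. Suppose $\nu\preceq1$, $|g_k(x)|\le b(1+|x|)$ and $\sum Eg_k(N)^2\le V$. Then for every fixed $p$,
$$\Big\|\max_\theta\Big|\sum_{k\in\mathcal K}\{g_k(\zeta_k)-Eg_k(N)\}\cos k\theta\Big|\Big\|_p\preceq\sqrt V+b.\tag{16}$$
Indeed, by Lemma 7(a), truncating $g_k$ to $|x|\le\ell$ causes an error that is a negligible multiple of $b$. Then apply Theorem 9 with exponent $\ell$ on a grid of $O(T)$ frequencies.

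## 6. Gaussian approximation for thresholded sums

We now prove Lemma 4. Part (iii) combines the second-order Poincaré method of Chatterjee (2009) with a Gaussian interpolation of the kind used by Nourdin, Peccati and Viens (2014).

Put $\delta=T^{-\varepsilon}$, where $\varepsilon=\min(\beta,1/2-\beta)/12$, and $\mu_k=\sqrt TE\hat\gamma_k$. Let
$$\mathcal K_0=\{k:B<k\le T-T/\ell^2\},\qquad\mathcal K=\{k\in\mathcal K_0:|\mu_k|\le\delta\}.$$
By (2), $\#(\mathcal K_0\setminus\mathcal K)\preceq T^\beta/\delta$. On $\mathcal K_0$, Lemma 7(c) gives
$$v_k=\sigma^2(1-k/T)\{1+O(\ell^2r_T)\},\qquad\nu\preceq1,\qquad u_k\preceq1.\tag{17}$$
Note also that $q\ge T^{-C}$, so negligible terms can always be discarded.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $k\in\mathcal K$ define
$$h_k(x)=x\chi\Big(\frac{|x|-u_k}\delta\Big),\qquad\tilde w_k=E[Nh_k(N)],\qquad\phi_k(x)=h_k(x)-\tilde w_kx.$$
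The function $\phi_k$ is odd and $E\phi_k'(N)=0$. It is therefore orthogonal, under the normal law, to all polynomials of degree at most two. Directly from the definitions,
$$|\phi_k(x)|\le|x|,\quad\phi_k'\preceq\delta^{-1},\quad\phi_k''\preceq\delta^{-2},\quad E\phi_k'(N)^2\preceq q/\delta,\quad w_k-\tilde w_k\preceq\delta q.\tag{18}$$
Moreover $\|\phi_k(N)\|_s\le Cu^2q^{1/s}$ for $1\le s\le2$. We take
$$H(\theta)=\frac2{\sqrt T}\sum_{k\in\mathcal K}b_k\sqrt{v_k}\,\{\phi_k(\zeta_k)-E\phi_k(\zeta_k)\}\cos k\theta .$$

*Proof of Lemma 4.* (i) The bound on $E\max|H|$ follows from (16). In $G$, lag zero contributes $o_P(r_T)$, and the lags $1\le k\le B$ are covered by the first sum in $\Delta$. For $k>T-T/\ell^2$, Lemma 7(a) gives $\max|Z_k|=o_P(1)$. By (10), these lags contribute $O_P(T^{-\alpha})=o_P(r_T)$.

For $k\in\mathcal K_0$ we have $\sqrt T\eta_A(\hat\gamma_k)=g_k(\zeta_k)$, where $g_k(x)=\eta_{\sigma u}(\sqrt{v_k}\,x+\mu_k)$. Let $m_k=Eg_k(N)$. Both $\eta_{\sigma u}(y)$ and $y-\eta_{\sigma u}(y)$ are odd and are nonnegative for $y\ge0$. Their means under $N(\mu_k,v_k)$ therefore have the sign of $\mu_k$, so $m_k$ lies between $0$ and $\mu_k$. It follows that $|T^{-1/2}m_k-\gamma_k|\le|\gamma_k|$. These deterministic terms are covered by the second sum in $\Delta$.

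It remains to treat $g_k(\zeta_k)-m_k$. We have $|g_k(x)-m_k|\le C(u+|x|)$. By (16), the lags in $\mathcal K_0\setminus\mathcal K$ contribute a term whose expected maximum is $\preceq(T^{\beta-1}/\delta)^{1/2}$, and hence is $o(r_T)$.

For $k\in\mathcal K$, define $f_k$ by
$$g_k(x)-m_k=\sqrt{v_k}\,\{w_kx+\phi_k(x)+f_k(x)\},$$
so that $Ef_k(N)=0$. By (17), there is $\delta'\preceq\delta$ for which $v_k^{-1/2}g_k-h_k$ vanishes on $|x|<u_k-\delta'$ and is bounded by $\delta'$ on $|x|>u_k+\delta'$. On the remaining set, whose normal measure is $\preceq\delta q$, this difference is $\preceq1$. With (18), this gives $Ef_k(N)^2\preceq\delta q$ and $f_k(x)\preceq1+|x|$. By (16), the $f_k$ contribute $o_P(\sqrt q+r_T)$.

The terms $w_kx$ give $L-EL$, apart from the lags outside $\mathcal K$. Those up to $T-T/\ell^2$ have expected total size $\preceq qT^{\beta-1/2}/\delta$, which is $o(\sqrt q)$. For the later lags $w_k$ is negligible. Also $EL=o(\sqrt q)$ by (7). Finally, the terms $\phi_k$ give $H+o(\sqrt q)$ by Lemma 10 below.

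(ii) By Lemma 10, the covariance is
$$\frac4T\sum_{k\in\mathcal K}b_k^2v_kw_k\cos k\theta\cos k\omega+o(q).$$
By (17) and Lemma 3, we may replace $b_k^2v_k$ by $\sigma^2b_k$ and sum over all $1\le k<T$, at a cost of $o(q)$. This gives the stated formula.

(iii) Write $H(\theta)=T^{-1/2}\sum c_k\phi_k(\zeta_k)+\text{const}$, where $|c_k|\le C$. Differentiating in $Y$,
$$\nabla H=T^{-1/2}J(c_k\phi_k'(\zeta_k))_k,$$
$$\nabla^2H=T^{-1/2}J\operatorname{diag}(c_k\phi_k''(\zeta_k))J^\top+2T^{-1/2}\sum c_k\phi_k'(\zeta_k)R_k.$$
Since $qT\ge1$, Theorem 9 and (18) give $\|\sum\phi_k'(\zeta_k)^2\|_p\preceq qT\delta^{-2}$. Because $E\phi_k'(N)=0$, the last term of the Hessian can be bounded by (14) and (16). Together with (15), this shows that for every fixed $p$,
$$\||\nabla H|\|_p\preceq\sqrt q\,\delta^{-1},\qquad\|\lambda(\nabla^2H)\|_p\preceq T^{-1/2}\delta^{-2}.\tag{19}$$

Let $Y'$ be an independent copy of $Y$, and put
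$$U_\theta(y)=\int_0^1E\big[\nabla H(\theta)\big(ty+\sqrt{1-t^2}\,Y'\big)\big]dt.$$
The Gaussian covariance identity states that $E[H(\theta)g(Y)]=E\langle U_\theta,\nabla g\rangle$ for smooth $g$ with polynomially bounded gradient. By Jensen's inequality, $U_\theta$ and $\nabla U_\theta$ satisfy the bounds (19). The Poincaré inequality $\|g-Eg\|_p\le C_p\||\nabla g|\|_p$ [Pisier (1986)] then gives
$$\big\|\langle U_\theta,\nabla H(\omega)\rangle-\operatorname{Cov}(H(\theta),H(\omega))\big\|_p\preceq\sqrt{q/T}\,\delta^{-3}.\tag{20}$$

Since $H$ is even in $Y$, we have $EU_\theta=0$. The Poincaré inequality thus gives $\|\langle U_\theta,e\rangle\|_p\preceq T^{-1/2}\delta^{-2}$ for every nonrandom unit vector $e$. Expand $\nabla L(\omega)=2\Pi_\omega Y$ in the eigenvectors of the nonnegative definite matrix (6). By (7),
$$\|\langle U_\theta,\nabla L(\omega)\rangle\|_p\preceq qT^{-1/2}\delta^{-2}.\tag{21}$$
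As $qT\ge T^\beta$, the right sides of (20) and (21) are at most $qT^{-\beta/4}$. Taking $p$ large, the expected maximum absolute values of these variables over $\Theta^2$ are $O(qT^{-\beta/8})$.

For $z\in\mathbb R^\Theta$, let
$$S(z)=\frac{\sqrt q}\ell\log\sum_{\theta\in\Theta}\exp(\pm\ell z_\theta/\sqrt q),\qquad\Psi(z)=\chi\Big(\frac{3(S(z)-x_T)}{c\sqrt\tau}-1\Big).$$
Then $0\le S(z)-\max(\pm z_\theta)\le2\sqrt q=o(\sqrt\tau)$, and $\sum_{\theta,\omega}|\partial_\theta\partial_\omega\Psi|\le C\ell/q$. Integration by parts shows that the derivative in $t$ of $E\Psi(L+\sqrt tH+\sqrt{1-t}\,\xi)$ is
$$\frac12\sum_{\theta,\omega}E\Big[\partial_\theta\partial_\omega\Psi\cdot\Big\{\langle U_\theta,\nabla H(\omega)\rangle-\operatorname{Cov}(H(\theta),H(\omega))+t^{-1/2}\langle U_\theta,\nabla L(\omega)\rangle\Big\}\Big].$$
Its integral over $(0,1)$ is $O(\ell T^{-\beta/8})$. Hence $E\Psi(L+H)-E\Psi(L+\xi)\to0$, which proves (iii). ∎

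**Lemma 10.** *With all indices ranging over $\mathcal K$, we have $\sum_k|E\phi_k(\zeta_k)|\preceq q$ and*
$$\sum_k|\operatorname{Var}\phi_k(\zeta_k)-w_k|+\sum_{k\ne l}|\operatorname{Cov}(\phi_k(\zeta_k),\phi_l(\zeta_l))|=o(qT).$$

*Proof.* Let $\rho_{kl}=E\zeta_k\zeta_l$. The $\varrho_h$ are the Fourier coefficients of $F^2$, so $\sup_{h\ne0}|\varrho_h|<\varrho_0=\sigma^2$. By Lemma 7(c) and (17), there is $\rho_*\in(0,1)$ such that
$$|\rho_{kl}|\le\rho_*\quad(k\ne l),\qquad\sum_l|\rho_{kl}|\le C.\tag{22}$$

The joint cumulant of $Z_{k_1},Z_{k_2},Z_{k_3}$ is $8\operatorname{tr}(Q_{k_1}Q_{k_2}Q_{k_3})$. Its absolute value is at most $T^{-1/2}\sum_\pm\gamma^{(3)}_{\pm k_1\pm k_2\pm k_3}$. Let $\kappa_{kl}$ be the largest absolute third cumulant of $(\zeta_k,\zeta_l)$. The indices that occur are $\pm k,\pm3k,\pm l,\pm3l,\pm2k\pm l$ and $\pm k\pm2l$. Each takes a given value for at most $T$ pairs $(k,l)$. Since $\gamma^{(3)}$ is summable,
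$$\sum_k\kappa_{kk}\preceq T^{-1/2},\qquad\sum_{k,l}\kappa_{kl}^2\preceq1.\tag{23}$$

We next derive an Edgeworth expansion. Let $\zeta$ be $\zeta_k$ or a pair $(\zeta_k,\zeta_l)$ with $k\ne l$. Let $\varphi_\rho$ be the normal density with the same covariance. The variable $\langle t,\zeta\rangle$ is distributed as $\sum_i\lambda_i(N_i^2-1)$ with independent standard normal $N_i$, where
$$\max|\lambda_i|\le\kappa|t|,\qquad\kappa=\sqrt{2\nu/T},\qquad c|t|^2\le\sum\lambda_i^2\le|t|^2.$$
Its cumulant of order $j$ is thus $O(\kappa^{j-2}|t|^j)$. By concavity of the logarithm,
$$|Ee^{i\langle t,\zeta\rangle}|=\prod(1+4\lambda_i^2)^{-1/4}\le(1+4\kappa^2|t|^2)^{-c/(4\kappa^2)}.$$
The integral of this bound over $|t|>\ell$ is negligible. On $|t|\le\ell$ we have $\kappa|t|^3\to0$, and we expand the characteristic function in the cumulants.

Fourier inversion now shows that for each $c'$ there is an $m$ such that $\zeta$ has density
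$$(1+P_1+\dots+P_m)\varphi_\rho+O(T^{-c'}),\tag{24}$$
uniformly. Each $P_j$ is a polynomial of degree at most $3j$ with coefficients $\preceq T^{-j/2}$. The function $P_1\varphi_\rho$ is a combination of third derivatives of $\varphi_\rho$, weighted by third cumulants. The function $P_2\varphi_\rho$ is a combination of fourth derivatives, weighted by fourth cumulants, and sixth derivatives, weighted by products of two third cumulants.

In all integrals below, the region $|x|>\ell$ is negligible. A polynomial factor therefore costs only a power of $\ell$. In dimension one, (24) gives
$$E\phi_k(\zeta_k)\preceq q(\kappa_{kk}+T^{-1}),\qquad E\phi_k(\zeta_k)^2-E\phi_k(N)^2\preceq qT^{-1/2}.$$
The first assertion follows from (23). Also $E\phi_k(N)^2=Eh_k(N)^2-\tilde w_k^2$. Here $Eh_k(N)^2-w_k\preceq\delta q$ and $\sum\tilde w_k^2\le w_0\sum w_k=o(qT)$. This settles the variances.

For $k\ne l$ and $|\rho|\le\rho_*$, put
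$$\Phi_{ab}(\rho)=\iint\phi_k(x)\phi_l(y)\,\partial_x^a\partial_y^b\varphi_\rho(x,y)\,dx\,dy.$$
The Cauchy–Schwarz inequality gives $\Phi_{ab}(\rho)\preceq q$. We have $\Phi_{ab}'=\Phi_{a+1,b+1}$. By the orthogonality of $\phi_k$ and $\phi_l$ to quadratic polynomials, $\Phi_{ab}(0)=0$ if $\min(a,b)\le2$. Hence $\Phi_{ab}(\rho)\preceq q|\rho|$ when $a+b\le4$. It follows from (24) that
$$E[\phi_k(\zeta_k)\phi_l(\zeta_l)]-\Phi_{00}(\rho_{kl})\preceq q\big(T^{-1/2}|\rho_{kl}|+\kappa_{kl}^2+T^{-3/2}\big).$$
By (22) and (23), these errors add up to $\preceq q\sqrt T$. The products of the means add up to $\preceq q^2$.

Finally, let $a_{kj}$ be the orthonormal Hermite coefficients of $\phi_k$. The hypercontractive inequality of Nelson (1973) states that $\sum_j\rho_*^ja_{kj}^2\le\|\phi_k(N)\|_{1+\rho_*}^2$. Therefore
$$|\Phi_{00}(\rho)|=\Big|\sum_{j\ge3}\rho^ja_{kj}a_{lj}\Big|\le C|\rho|\,u^4q^{2/(1+\rho_*)}=|\rho|\cdot o(q).$$
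Summing with (22) completes the proof. ∎

## 7. Conclusion

A thresholded autocovariance matrix can be consistent while keeping a great many spurious lags. Its noise is the sum of an asymptotically Gaussian trigonometric polynomial and a small multiple of a smoothed periodogram. This decomposition gives the exact boundaries for consistency and for positive definiteness. The underlying moment inequality also yields the minimax rate for sparse autocovariances.

Gaussianity is used throughout Sections 5 and 6, and we do not know whether Theorem 1 holds for nonlinear processes with finitely many moments. Other open problems are the limiting distribution of the error and a data-driven choice of the threshold in Theorem 6 when $s$ is unknown.

## References

Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. *Suppl. J. Roy. Statist. Soc.* **8** 27–41.

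Bettache, N., Butucea, C. and Sorba, M. (2021). Fast non-asymptotic testing and support recovery for large sparse Toeplitz covariance matrices. arXiv:2102.06817.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probab. Theory Related Fields* **156** 101–143.

Carbonaro, A. and Dragičević, O. (2013). Bellman function and linear dimension-free estimates in a theorem of Bakry. *J. Funct. Anal.* **265** 1085–1104. arXiv:1105.6330.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

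Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2** 1350010.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* **17**.

Fan, Z. and Montanari, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* **173** 27–85.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* Univ. California Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Kabanava, M. and Rauhut, H. (2017). Masked Toeplitz covariance estimation. arXiv:1709.09377.

McMurry, T. L. and Politis, D. N. (2010). Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *J. Time Series Anal.* **31** 471–482.

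Meyer, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. *Lecture Notes in Math.* **1059** 179–193. Springer.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124** 1566–1581.

Paparoditis, E. and Politis, D. N. (2012). Nonlinear spectral density estimation: thresholding the correlogram. *J. Time Series Anal.* **33** 386–397.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241. Springer.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.* **91** 245–301.

Wu, W. B. and Pourahmadi, M. (2009). Banding sample autocovariance matrices of stationary processes. *Statist. Sinica* **19** 1755–1768.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* **40** 466–493.
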